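# Maritime Path Planning From Total Voyage Costs: The Minimax Regret in a Smooth Channel

Claude

*Autonomous unpublished manuscript*

***Abstract*—A vessel sails repeatedly between two ports in an unknown, stationary sea and observes only the total cost of each voyage, with Gaussian noise. It may follow any route of bounded slope over the channel axis. We assume that the running cost and its heading derivative are $\beta$-Hölder for a known $\beta\ge2$, that the cost is uniformly convex in the heading, and that some optimal route stays away from the heading limit. We prove that on the sea surface the minimax regret over $n$ voyages is, up to logarithmic factors,**
$$n^{\frac{(2\beta+1)(2\beta+3)}{(\beta+1)(8\beta+3)}}.$$
**The locally optimal routes from a port form a one-parameter family, yet this rate is polynomially larger than that of a one-dimensional Hölder bandit. The algorithm that attains it estimates the costs of routes it has not learned to sail. With $d\ge2$ cross-channel directions the gap disappears, and the rate is $n^{(\beta+d)/(2\beta+d)}$. Both lower bounds hold already for least-time routing in a scalar field.**

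***Index Terms*—Calculus of variations, continuum-armed bandit, end-to-end feedback, maritime path planning, minimax regret.**

## I. Introduction

Ship routing systems compute good routes when currents and waves are supplied by a model [10]. When these are unknown, the route must be learned from the outcomes of earlier voyages. Zhou *et al.* [1] posed this as an online learning problem, in which a vessel travels between two sites and returns one scalar feedback. They represented the decision by a point of a finite-dimensional ocean space and searched it with a tree, following [2], [3]. A route, however, is a curve. This article determines how much it costs to learn the whole curve.

For finite-dimensional decisions the answer is known. A $\beta$-Hölder function of $d$ variables has minimax regret $n^{(\beta+d)/(2\beta+d)}$ up to logarithms, by Wang *et al.* [4] and Liu *et al.* [5]. Paquier *et al.* [6] found the exact logarithm for the variant in which queries are not charged. These results do not apply to a space of curves.

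For paths in a finite graph, Awerbuch and Kleinberg [7] studied end-to-end feedback, and sharper bounds followed [8], [9]. One can discretize a planar cost field to accuracy $\varepsilon$ with $D\approx\varepsilon^{-2/\beta}$ coefficients and a set $\mathcal A$ of about $\exp(\varepsilon^{-1/(2\beta)})$ routes. The linear bandit bound $\sqrt{nD\log|\mathcal A|}$ of [8] then suggests the exponent $(2\beta+5)/(4\beta+5)$, which is $9/13$ for $\beta=2$. We know of no earlier matching bounds for continuous routes with this feedback.

Our contributions concern routes of bounded slope in a stationary channel of smoothness $\beta\ge2$, under Assumptions 1 and 2 below.

1) We determine the minimax exponent on the sea surface. For $\beta=2$ it is $35/57$, whereas a one-dimensional bandit has exponent $3/5$.
2) We attain it with an algorithm that sails imperfect routes and estimates how much tuning would improve them, without performing that tuning.
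3) We show that the extra cost is a planar effect. With two or more cross-channel directions, learning a route has the same exponent as learning one point of a cross section.

Several tools are borrowed. Broken extremals come from Morse theory [11], the piecewise polynomial bands from Alpert [12], and the interpolation nodes are barycentric spanners [7]. The quadratic dependence of tuning cost on dimension is familiar from Shamir [13]. Estimating an optimal value without learning the optimizer appears in Kong and Valiant [15]. We combine that idea with sample splitting for quadratic functionals [14] and random projections [16]. The lower bound starts from Maxwell's fish-eye lens [19]. A choice between learning a hidden structure and paying for ignoring it also drives recent lower bounds for convex bandits [17].

Sections II and III give the model and the assumptions. Section IV presents the algorithm and its analysis, Section V the lower bound, and Section VI a discussion. All proofs are in the supplementary material at the end.

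## II. System Model

### A. Channel and Routes

Let $t\in[0,1]$ be the position along the channel and $x\in\mathbb R^d$ the position across it. A surface vessel has $d=1$ and a submerged vehicle has $d=2$. The ports are $(0,0)$ and $(1,0)$.

A route is a Lipschitz function $y$ with $y(0)=y(1)=0$ and $|y'|\le1$. We identify it with its heading $v=y'$ and write $y=Iv$, where $Iv(t)=\int_0^tv$. Its cost is
$$J(v)=\int_0^1L(t,Iv(t),v(t))\,dt,$$
and the running cost $L$ is unknown. The basic example is
$$L(t,x,v)=f(t,x)\sqrt{1+|v|^2},\tag{1}$$
where $f$ is the time, fuel, or risk per unit distance. The general form also allows the cost to depend on the heading, as it does in a current.

### B. Feedback

On voyage $i$ the planner chooses a route $v_i$, using past observations and its own randomness. It observes only $J(v_i)+\xi_i$, where the $\xi_i$ are independent standard Gaussians.

### C. Legs and Bands

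Divide $[0,1]$ into $K$ equal *legs*, where $K$ is a large constant power of two. Let $P_0$ replace a function by its mean on each leg. A *plan* is an element of
$$Z=\Big\{z:\ z=P_0z,\ \textstyle\int z=0,\ \|z\|_\infty\le\frac12\Big\}\subset\mathbb R^{Kd}.$$
A plan fixes the waypoints at the ends of the legs. Let $v_z$ be the cheapest route with $P_0v_z=z$, and let $W(z)=J(v_z)$.

Put $q=\lceil\beta\rceil$. For $k=K,2K,4K,\dots$, let $P_k$ be the $L^2$ projection onto piecewise polynomials of degree at most $q$ on the $k$ intervals of length $1/k$. Set $Q_K=P_K-P_0$, and $Q_k=P_k-P_{k/2}$ for $k>K$. The range of $Q_k$ is *band* $k$, and it has dimension $O(k)$. All sums over bands run over these dyadic values.

## III. Performance Metric

### A. Regret

With $J^*$ the least cost of a route, the regret is
$$\mathrm{RE}_n=\mathbb E\sum_{i=1}^n\big(J(v_i)-J^*\big).$$

### B. Smoothness Conditions

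The $C^\beta$ norm bounds all derivatives of order at most $q-1$ and the Hölder constants, of exponent $\beta-q+1$, of those of order $q-1$. Thus $C^2$ here means a Lipschitz gradient. The numbers $\beta\ge2$ and $\Lambda$ are known.

*Assumption 1 (Smooth Convex Cost):* On $\{t\in[0,1],\,|x|\le1,\,|v|\le1\}$, both $L$ and $L_v$ have $C^\beta$ norm at most $\Lambda$, and $L_{vv}\succeq\Lambda^{-1}\mathrm{Id}$.

*Assumption 2 (Interior Optimum):* Some optimal route satisfies $\|v\|_\infty\le1/2$.

The functional $J$ need not be convex, and it may have a continuum of minimizers.

For functions, $\|\cdot\|$ is the $L^2$ norm. The constants $c,C$ and those in $\lesssim$, $\asymp$, and $O(\cdot)$ depend only on $\beta,d,\Lambda$. The notation $\tilde O$ also hides powers of $\log n$.

## IV. Proposed Algorithm

### A. Description of the Main Algorithm

The algorithm runs in epochs. An epoch estimates $W$ to accuracy about $\varepsilon$ on a finite set $A$ of surviving plans. It does so while sailing routes whose excess cost is about $\eta\ge\varepsilon$.

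On the surface, tuning the routes of all surviving plans to excess cost $\eta$ incurs regret about $\eta^{-1-3/(2\beta)}$. Comparing $\varepsilon^{-1/\beta}$ of them, with $\varepsilon^{-2}$ voyages each, incurs regret about $\eta\varepsilon^{-2-1/\beta}$. We choose $\eta$ to balance the two:
$$\rho=\begin{cases}\varepsilon^{-1/(4\beta+3)},&d=1,\\1,&d\ge2,\end{cases}\qquad \eta=\rho\varepsilon,\qquad R=\eta\,\varepsilon^{-2-d/\beta}=\varepsilon^{-\kappa}.$$
Here $R$ is the regret budget of the epoch. Explicitly, $\kappa=\frac{(2\beta+1)(2\beta+3)}{\beta(4\beta+3)}$ for $d=1$, and $\kappa=1+d/\beta$ otherwise.

Put $\ell=\log(1/\varepsilon)$, $M=\eta^{-1/(2\beta)}$, and $N=\varepsilon^{-1/(2\beta)}$. The target accuracy in band $k$ is $e_k=\sqrt\varepsilon$ for $k\le\rho$ and $e_k=\sqrt\eta$ for $k>\rho$. With $b=1/(\beta-1)$, the spatial scales are
$$H_k=(ke_k)^b,\qquad G_k=(k\sqrt\varepsilon)^b,\qquad G_k'=(k\sqrt{\varepsilon/\rho})^b.$$
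We round $\rho,M,N$ and all scales down to powers of two, which affects only constants.

*1) Interpolation:* Any finite $D\subset Z$ contains $O(1)$ *nodes* $z_j$ with the following property. There are polynomials $\lambda_j$ of degree at most $q$, bounded by 1 on $D$, such that $p=\sum_jp(z_j)\lambda_j$ on $D$ for every polynomial $p$ of that degree. To find them, maximize the absolute evaluation determinant of a basis of the polynomials restricted to $D$, and apply Cramer's rule.

To *interpolate at scale $H$* is to use this formula, with estimated values at the nodes, on the part of $A$ in each dyadic cube of side $H$. If a scalar or vector function is within $\delta$ of a polynomial there, and the estimates are within $\delta$, the error is $O(\delta)$.

*2) Measurement:* To measure a quantity *to within $\delta$* is to repeat the relevant voyages until the noise has standard deviation at most $\delta/\sqrt{C\log n}$.

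**Algorithm 1: Route Elimination**

1. Let $A$ be a $(1/n)$-net of $Z$ of size $n^{O(1)}$.
2. For $\varepsilon=\varepsilon_0,\varepsilon_0/2,\dots$, ending with the first $\varepsilon\le n^{-1/(1+\kappa)}$:
   - Compute routes $\hat v(z)$, $z\in A$, by Chart.
   - If $d=1$, compute $\hat\Delta$ by Gain. Otherwise set $\hat\Delta=0$.
   - At each node of scale $\varepsilon^{1/\beta}$, measure $J(\hat v(z))$ to within $\varepsilon$ and subtract $\hat\Delta(z)$. Interpolate to obtain $\hat W$.
   - Keep the plans with $\hat W(z)\le\min_A\hat W+2C_0\ell^2\varepsilon$.
3. Pick $z\in A$, run Tune$(z,N,0,\sqrt\varepsilon)$, and sail its output from then on.

Here $\varepsilon_0$ is a small constant and $C_0$ is a large one. The algorithm stops when $n$ voyages have been made.

### B. Description of the Auxiliary Algorithms

The gradient of $J$ is
$$g(v)(t)=L_v(t,Iv,v)+\int_t^1L_x(\cdot,Iv,v).$$
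A *probe* at $v$ in direction $w$ with step $s$ estimates $\langle g(v),w\rangle$. It sails $v\pm sw/\|w\|$ and multiplies the difference of the observations by $\|w\|/(2s)$.

*1) Tune:* This routine optimizes the bands up to $k$ for one plan, while the higher bands are frozen at $h$.

**Algorithm 2: Tune$(z,k,h,e)$**

1. Let $\mathcal C=\{v\in z+h+\operatorname{range}(P_k-P_0):\|v\|_\infty\le7/8\}$.
2. From $z+h$, make $O(\ell)$ projected gradient steps on $\mathcal C$ with a small constant step size. Return the last iterate.
3. To obtain the gradient at step $i$, put $\delta_i=\max\{e,(1-c)^i\}$. In each band $j\le k$, probe an orthonormal basis with step $s_j=\min\{ej,\sqrt\eta\}$, measuring each probe to within $\delta_i/(\ell\sqrt j)$.

*2) Chart:* This routine shares the tuning among nearby plans.

**Algorithm 3: Chart**

1. For $k=M,M/2,\dots,K$:
   - At each node $z$ of scale $H_k$, run Tune$(z,k,h,e_k)$ with $h=\sum_{k<j\le M}\hat v_j(z)$.
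   - Apply $Q_k$ to the outputs and interpolate to obtain $\hat v_k$.
2. Return $\hat v(z)=z+\sum_{k\le M}\hat v_k(z)$.

*3) Gain:* For $d=1$, this routine estimates $\Delta(z)=J(\hat v(z))-W(z)$, the saving that perfect tuning would bring.

**Algorithm 4: Gain**

1. In each dyadic cube of side $1/\rho$ meeting $A$, choose one $z\in A$. For each dyadic interval of length $1/\rho$, let $w$ equal $1/\rho$ on its first half, $-1/\rho$ on its second half, and 0 elsewhere. Measure
$$\rho^3\big[J(\hat v(z)+w)+J(\hat v(z)-w)-2J(\hat v(z))\big]$$
to within $1/\rho$ and clip it to $[\Lambda^{-1},\Lambda]$. This defines a step function $\bar a$ for the cube.
2. For each band $\rho<k\le N$:
   - Draw $m=\lceil C\rho^2\log n\rceil$ vectors $\omega_i$ with independent uniform $\pm1$ coordinates in an orthonormal basis of the band. Put $\Phi w=m^{-1/2}(\langle\omega_i,w\rangle)_{i\le m}$.
   - At each node of scale $G_k$, probe at $\hat v(z)$ in every direction $\bar a^{-1/2}\omega_i$, with step $\sqrt\eta$, until the noise variance is at most $\eta$. Divide by $\sqrt m$ and interpolate to obtain $Y(z)\in\mathbb R^m$. Repeat with fresh voyages to obtain $Y'(z)$.
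   - At each node of scale $G_k'$, probe at $\hat v(z)$ in the single direction $\bar a^{-1/2}\Phi^*(Y+Y')$, with step $\sqrt\eta$ and to within $\varepsilon$. Subtract $\langle Y,Y'\rangle$. Interpolate with degree $2q$ to obtain $\hat D_k$.
3. Return $\hat\Delta=\frac12\sum_k\hat D_k$.

### C. Regret Analysis

The first lemma shows that near-optimal plans occupy an essentially $d$-dimensional set, whatever the value of $K$.

*Lemma 1:* For a sufficiently large constant $K$, the following hold.

(a) The route $v_z$ is unique, $g(v_z)$ is constant on each leg, and $\|P_kv_z-z\|_\infty\le1/32$ for all $k$.

(b) The route $v_z$ is bounded in $C^\beta$ on each leg. The map $z\mapsto v_z$ is bounded in $C^{\beta-1}$ as a map into the functions that are continuously differentiable on each leg.

(c) The function $W$ is bounded in $C^\beta$, and $\min_ZW=J^*$.

(d) For $H\le1$, the set $\{W\le J^*+\delta\}$ meets $O\big(H^{-d}(1+\sqrt\delta/H)^{Kd}\big)$ dyadic cubes of side $H$.

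Call $A$ *near-optimal* if $W-J^*\lesssim\ell^2\varepsilon$ on $A$. The next three lemmas hold for $\varepsilon\le\varepsilon_0$, outside an event whose probability is an arbitrarily large negative power of $n$. Their accuracy claims do not require near-optimality.

*Lemma 2:* Let $k\le N$, $\sqrt\varepsilon\le e\le\sqrt\eta$, $P_kh=0$, and $\|h\|_\infty\le1/8$. Put $v^\circ=P_kv_z+h$. The output $v$ of Tune satisfies
$$\|v-v^\circ\|\lesssim e+\|(P_k-P_0)g(v^\circ)\|\lesssim e+\|v^\circ-v_z\|.$$
If $W(z)-J^*$ and $\|v^\circ-v_z\|^2$ are $\tilde O(\eta)$, its regret is $\tilde O(k^2/e^2+\eta/e^4)$.

*Lemma 3:* For $z\in A$, the error $u=\hat v(z)-v_z$ of Chart satisfies $\|Q_ku\|\lesssim e_k$ for all $k$, and
$$\|u\|^2\lesssim\ell\eta,\qquad\|Iu\|^2\lesssim\varepsilon,\qquad\|u\|_\infty\lesssim\sqrt{M\eta}.$$
If $A$ is near-optimal, the regret of Chart is $\tilde O(R)$.

On the surface this bounds $\Delta$ only by $O(\ell\eta)$, which is far larger than the differences the epoch must resolve. The next lemma removes this obstacle within the same budget.

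*Lemma 4:* For $d=1$, Gain satisfies $|\hat\Delta-\Delta|\lesssim\ell^2\varepsilon$ on $A$. If $A$ is near-optimal, its regret is $\tilde O(R)$.

*Theorem 1 (Regret Bound):* Let $\beta\ge2$. Under Assumptions 1 and 2, Algorithm 1 has $\mathrm{RE}_n=\tilde O(n^\alpha)$, where
$$\alpha=\frac{\kappa}{1+\kappa}=\begin{cases}\dfrac{(2\beta+1)(2\beta+3)}{(\beta+1)(8\beta+3)},&d=1,\\[2ex]\dfrac{\beta+d}{2\beta+d},&d\ge2.\end{cases}$$

## V. Optimality Results

*Theorem 2 (Lower Bound):* Let $\beta\ge2$ and $\Lambda\ge\Lambda_0(\beta,d)$. For all large $n$ and every planner, some cost of the form (1) satisfies Assumptions 1 and 2 and gives $\mathrm{RE}_n\ge cn^\alpha$.

The planar instance begins with a lens in which a continuum of routes tie. Small hidden bends are added without breaking the tie, and then one narrow tube is made cheaper. A planner searching for the tube must either learn the bends or pay for ignoring them throughout the search.

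Table I compares the exponents for $d=1$. The second exceeds the first by $\beta^2/[(\beta+1)(2\beta+1)(8\beta+3)]$, so the gap is present for every $\beta\ge2$.

**TABLE I. Regret Exponents on the Surface**

| Problem or method | Exponent | $\beta=2$ |
|---|---|---|
| Best point of a cross section [4], [5] | $\frac{\beta+1}{2\beta+1}$ | $3/5$ |
| Best route (Theorems 1 and 2) | $\frac{(2\beta+1)(2\beta+3)}{(\beta+1)(8\beta+3)}$ | $35/57$ |
| Suggested by discretization and [8] | $\frac{2\beta+5}{4\beta+5}$ | $9/13$ |

## VI. Conclusion and Discussion

Theorems 1 and 2 determine, up to logarithms, the regret of learning a whole route in a smooth channel from total costs alone. If $w$ classes of vessels each have their own running cost, one copy of the algorithm per class, with a doubling horizon, gives regret $\tilde O(w^{1-\alpha}n^\alpha)$ by concavity.

We have not treated $\beta<2$, continuous vessel contexts, or a changing sea. The planar lower bound uses the heading limit, since a vessel allowed to circle on the spot could measure the field pointwise, and the exponent may differ in that model. Constants and logarithms have not been optimized, and no claim is made about practical performance.

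## Supplementary Material

### A. Preliminary Estimates

*1) Parameters:* For $d=1$ we have $\varepsilon\asymp\rho^{-(4\beta+3)}$, $M\asymp\rho^{2+1/\beta}$, and $N\asymp\rho^{2+3/(2\beta)}$. For $d\ge2$ we have $M=N$ and $\eta=\varepsilon$. In both cases, substitution gives
$$\rho\le M\le N,\qquad N\eta\le\sqrt\varepsilon,\qquad\rho\sqrt{M\eta}\le\varepsilon^c\tag{2}$$
for small $\varepsilon$. For $d=1$ it also gives
$$R\asymp M^3/\eta\asymp\rho N^2/\varepsilon,\qquad k/G_k\lesssim N^2\quad(k\le N).\tag{3}$$
Since $b/2\le1/\beta$, every scale used by the algorithm is $\gtrsim\varepsilon^{1/\beta}\ge\sqrt\varepsilon$. Lemma 1(d) will therefore give $\tilde O(H^{-d})$ nodes at each such scale $H$ when $A$ is near-optimal.

*2) Expansion of the cost:* Both $L$ and $L_v$ have Lipschitz gradients. Expanding first in $x$, and then integrating $L_v$ from $v$ to $v+w$, gives
$$L(t,x+X,v+w)=L+L_xX+L_vw+\tfrac12L_{vv}[w,w]+L_{vx}[w,X]+O(|X|^2+|w|^3).\tag{4}$$
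By convexity in $v$, the left side is also at least
$$L+L_xX+L_vw+|w|^2/(2\Lambda)-C|X|^2-C|X||w|.$$
If $P_0w=0$, then $\|Iw\|\le\|w\|/K$. Thus for large $K$ and routes $v,v+w$,
$$\frac{\|w\|^2}{4\Lambda}\le J(v+w)-J(v)-\langle g(v),w\rangle\le C\|w\|^2.\tag{5}$$
The upper bound holds without the condition $P_0w=0$. Also, $g$ is Lipschitz in $L^2$.

*3) Bands:* Scaling and the Poincaré inequality give, for $w$ in band $k$ and $\phi$ with a square-integrable derivative on each leg,
$$\|w\|_\infty\lesssim\sqrt k\|w\|,\qquad\|Iw\|\lesssim\|w\|/k,\qquad\|Q_k\phi\|\lesssim\|\phi'\|/k.\tag{6}$$
Multiplication by a step function on the grid of width $1/k$ commutes with $P_k$. If $a$ is Lipschitz on each leg, approximating it by a step function on the grid of width $2/j$ therefore gives
$$\|P_k\,a\,Q_j\|\lesssim1/j\qquad(j>k).\tag{7}$$

*4) Probes:* Let $\|v\|_\infty\le7/8$, let $w$ lie in band $k\le N$, and let $s\le\sqrt\eta$. The two probing routes are admissible by (2) and (6). The quadratic terms of (4) cancel in their difference, so
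$$|\text{bias of the probe}|\lesssim\|w\|\big(s/k^2+s^2\sqrt k\big).\tag{8}$$

### B. Proof of Lemma 1

The Euler–Lagrange equation is $v'=F(t,Iv,v)$, where
$$F=L_{vv}^{-1}(L_x-L_{vt}-L_{vx}v)\in C^{\beta-1}.$$
Consider the equation
$$v=z+(\mathrm{Id}-P_0)\,I\,F(\cdot,Iv,v)$$
on functions that are continuous on each leg, with $\|v-z\|_\infty\le1/8$. The operator $(\mathrm{Id}-P_0)I$ has norm at most $1/K$ in the sup norm. For large $K$, the right side is a uniform contraction. Its fixed point satisfies $\|v-z\|_\infty\le C/K$, with $C$ independent of $K$.

The fixed point solves the Euler–Lagrange equation on each leg, so its gradient is constant there. By (5) it is the unique minimizer $v_z$. The projections $P_k$ are bounded on $L^\infty$ by a constant depending only on $q$, and (a) follows.

Substitution into a $C^{\beta-1}$ function is a $C^{\beta-1}$ map in the sup norm. The fixed point inherits this regularity in $z$, by the contraction estimate if $\beta=2$ and by the implicit function theorem otherwise. The equation $v_z'=F(\cdot,Iv_z,v_z)$ gives the same regularity for $z\mapsto v_z'$. Bootstrapping it in $t$ gives $v_z\in C^\beta$ on each leg. This proves (b).

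By (5), (a), and (b),
$$W(z')-W(z)=\langle g(v_z),z'-z\rangle+O(|z'-z|^2).$$
Since $z\mapsto g(v_z)$ is $C^{\beta-1}$, $W$ is $C^\beta$. Assumption 2 places the leg means of an optimal route in $Z$. This proves (c).

For (d), suppose $W(z)\le J^*+\delta$, and let $\bar g=g(v_z)-\int g(v_z)$. The route $v_z-c\bar g$ is admissible for small $c$, and (5) gives $\|\bar g\|^2\lesssim\delta$. Hence $L_v$ jumps by $O(\sqrt\delta)$ between legs. By uniform convexity, so does $v_z$. For two such plans, Gronwall's inequality gives
$$|z-z'|\lesssim|v_z(0)-v_{z'}(0)|+\sqrt\delta.$$
Divide the initial headings into $O(H^{-d})$ cells of side $H$. The plans belonging to one cell have diameter $O(H+\sqrt\delta)$, which proves (d). ∎

We record two consequences. First, piecewise polynomial approximation in $t$, and Taylor expansion in $z$ followed by (6), give
$$\|Q_kv_z\|_\infty\lesssim k^{-\beta},\qquad\|Q_kv_z-p(z)\|\lesssim H^{\beta-1}/k.\tag{9}$$
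The second bound holds on any cube of side $H$, for a suitable polynomial $p$ of degree at most $q$.

Second, put $a_z=L_{vv}(\cdot,Iv_z,v_z)$. It is Lipschitz in $z$, and in $t$ on each leg. If $P_0w=0$ and $v_z+w$ is a route, then
$$g(v_z+w)-g(v_z)=a_zw+T_1+T_2,\tag{10}$$
where, with derivatives taken on each leg,
$$\|T_1\|\lesssim\|Iw\|,\qquad\|T_1'\|\lesssim\|w\|,\qquad\|T_2\|\lesssim\|w\|_\infty\|w\|.$$

To see this, put $X=Iw$. The increment of $L_v$ is $a_zw+L_{vx}X+O(|X|^2+|w|^2)$. The increment of $L_x$ is $L_{xv}w+\vartheta+O(|w|^2)$, with $|\vartheta|\lesssim|X|$. Take
$$T_1=L_{vx}X+\int_t^1(L_{xv}w+\vartheta),$$
and put the remainders in $T_2$. The bounds on $T_1'$ and $T_2$ are immediate. The bound on $T_1$ follows by integrating $L_{xv}X'$ by parts, since $L_{xv}$ is Lipschitz along each leg and $X$ vanishes at the ends of the legs.

### C. Proof of Lemma 2

By Lemma 1(a), both $z+h$ and $v^\circ$ lie in $\mathcal C$. Let $\bar v$ minimize $J$ on $\mathcal C$. From $J(\bar v)\le J(v^\circ)$ and (5),
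$$\|\bar v-v^\circ\|\lesssim\|(P_k-P_0)g(v^\circ)\|\lesssim\|v^\circ-v_z\|.$$
The last step uses $(P_k-P_0)g(v_z)=0$.

The gradient is Lipschitz and strongly monotone on $\mathcal C$. An exact projected step therefore contracts the distance to $\bar v$ by a factor $1-2c$, and this defines the constant in $\delta_i$. By (8) and (2), the bias of the estimated gradient is at most
$$C\sum_{j\le k}\sqrt j\,\big(s_j/j^2+s_j^2\sqrt j\big)\lesssim\sum_{j\le k}\big(ej^{-1/2}+j\eta\big)\lesssim e.$$
Its noise has norm $O(\delta_i)$. By induction, iterate $i$ is within $O(\delta_i)$ of $\bar v$. After $O(\ell)$ steps $\delta_i=e$, which proves the accuracy claim.

Every route sailed at step $i$ has leg means $z$. By (5) and the hypotheses, its regret is $\tilde O(\eta+\delta_i^2)$. Band $j$ uses $\tilde O(j^2/(s_j^2\delta_i^2))$ voyages, and so costs
$$\tilde O\Big(\frac{j^2}{s_j^2}\cdot\frac{\eta}{e^2}\Big)=\tilde O\Big(\frac{\eta}{e^4}+\frac{j^2}{e^2}\Big).$$
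Summing over bands and steps completes the proof. ∎

### D. Proof of Lemma 3

Put $E_k=\max_A\|Q_ku\|$ and $\Sigma_k=\sum_{j>k}E_j/j$. For $k>M$ we have $Q_ku=-Q_kv_z$. Thus (9) gives $E_k\lesssim k^{-\beta}$ for these bands, and $\Sigma_M\lesssim\sqrt\eta/M\le\sqrt\varepsilon$.

We argue downward in $k$. Suppose $E_j\le\ell e_j$ for $k<j\le M$. In a call of Tune for band $k$,
$$w:=v^\circ-v_z=\sum_{j>k}Q_ju.$$
By (6) and (9), $\|w\|_\infty\lesssim\ell\sqrt{M\eta}$ and $\|w\|\lesssim\ell^2\sqrt\eta$. For small $\varepsilon$, (2) gives $\|w\|_\infty\|w\|\le\sqrt\varepsilon$. Also $h=(v_z-P_kv_z)+w$ has sup norm at most $1/8$, by Lemma 1(a).

Equations (10), (7), and (6) now give
$$\|(P_k-P_0)g(v^\circ)\|\lesssim\Sigma_k+\sqrt\varepsilon.$$
Since $Q_kv^\circ=Q_kv_z$, Lemma 2 bounds the error at the nodes. The polynomial approximation error (9) at scale $H_k$ is $O(e_k)$. Hence
$$E_k\le C(e_k+\Sigma_k),\qquad\Sigma_{k/2}\le(1+C/k)\Sigma_k+Ce_k/k,$$
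with $C$ independent of $k$.

The product of the factors $1+C/k$ over dyadic $k$ is bounded, and $\sum_ke_k/k\lesssim\sqrt\varepsilon+\sqrt\eta/\rho\lesssim\sqrt\varepsilon$. Therefore $\Sigma_{k/2}\lesssim\sqrt\varepsilon$ and $E_k\lesssim e_k$, uniformly in $k$. This closes the induction for small $\varepsilon_0$. Summing over bands with (6) and (9) gives the three bounds on $u$.

If $A$ is near-optimal, band $k$ costs
$$\tilde O\big(H_k^{-d}(k^2/e_k^2+\eta/e_k^4)\big).$$
The second term is $\tilde O(R)$, because $H_k\gtrsim\varepsilon^{1/\beta}$ and $e_k^2\ge\varepsilon$. The first has order $k^{2-db}e_k^{-2-db}$.

- For $d\ge2$, it is largest at $k\asymp1$ or at $k=N$. Its orders there are $\varepsilon^{-1-db/2}$ and $N^{d+2}/\varepsilon$. Both are $O(N^{2d}/\varepsilon)=O(R)$.
- For $d=1$, it increases on each of the ranges $k\le\rho$ and $\rho<k\le M$. Its orders at their right ends are $\rho^2/(G_\rho\varepsilon)$ and $M^3/\eta$. Both are $O(R)$ by (3). ∎

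### E. Proof of Lemma 4

*Step 1: Curvature.* The perturbation in step 1 of Gain has $|w|\le\rho^{-1}$ and $|Iw|\le\rho^{-2}$, both supported on one interval. By (4), the measured expression is the mean of $L_{vv}$ along $\hat v(z)$ on that interval, up to $O(1/\rho)$. Lemma 3 and (2) give $\|u\|_\infty\le1/\rho$. Therefore
$$\|\bar a-a_z\|_\infty\lesssim1/\rho$$
throughout the cube. For near-optimal $A$ there are $\tilde O(\rho)$ cubes, $\rho$ intervals, and $\tilde O(\rho^8)$ voyages per measurement. Since $\rho^{10}\le1/\varepsilon\le R$, this is within budget.

*Step 2: Reduction to gradient energies.* Apply (4) at $v_z$ with perturbation $u$. The linear term vanishes. As $d=1$, the mixed term is $\frac12\int L_{vx}\,((Iu)^2)'$, which is $O(\|Iu\|^2)$ after integration by parts. Lemma 3 and Step 1 then give
$$\Delta=\tfrac12\langle\bar au,u\rangle+O(\ell\varepsilon).$$
Multiplication by $\bar a$ commutes with $P_\rho$ and with every $Q_k$, $k>\rho$. The bands up to $\rho$ contribute $O(\ell\varepsilon)$ to this quadratic form, and those beyond $N$ contribute $O(\varepsilon)$.

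For $\rho<k\le N$, define $\gamma_k(z)=\bar a^{-1/2}Q_kg(\hat v(z))$. By (10), (6), and $Q_kg(v_z)=0$,
$$\|\gamma_k-\bar a^{1/2}Q_ku\|\lesssim\|u\|/\rho\lesssim\sqrt{\ell\varepsilon/\rho}.\tag{11}$$
Since $\|Q_ku\|\lesssim\sqrt\eta$, we conclude that $\|\gamma_k\|\lesssim\sqrt\eta$ and
$$\Delta=\tfrac12\sum_{\rho<k\le N}\|\gamma_k\|^2+O(\ell^2\varepsilon).\tag{12}$$

*Step 3: Dependence on the plan.* On a dyadic cube of side $H\le G_k$, the function $\bar a$ is fixed, because $G_k\lesssim1/N\ll1/\rho$. Also $Q_k\hat v(z)$ is a polynomial in $z$ there, because $G_k\le H_k$ for $k\le M$ and $Q_k\hat v=0$ for $k>M$. By (9) and (11), $\gamma_k$ is within
$$O\big(H^{\beta-1}/k+\sqrt{\ell\varepsilon/\rho}\big)$$
of a polynomial of degree at most $q$.

At scale $G_k$ this error is $O(\sqrt\varepsilon)$. At scale $G_k'$ it is $O(\sqrt{\ell\varepsilon/\rho})$, so $\|\gamma_k\|^2$ is within $O(\ell\varepsilon)$ of a polynomial of degree at most $2q$. By (12), it suffices to show that $\|\gamma_k\|^2$ is estimated to $O(\varepsilon)$ at the nodes of scale $G_k'$.

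*Step 4: Accuracy at those nodes.* We use two standard facts about the random sign matrix $\Phi$.

- For fixed $w$, we have $\big|\|\Phi w\|^2-\|w\|^2\big|\le\|w\|^2/\rho$, except with probability $2e^{-cm/\rho^2}$ [16].
- We have $\|\Phi\|^2\lesssim1+k/m$, except with probability $2e^{-m}$ [18, Th. 4.4.5].

Apply the first fact to $\gamma_k(z)$ and to its interpolation residual at scale $G_k$, for every $z\in A$. These vectors are determined before $\Phi$ is drawn. Writing $X=\Phi\gamma_k(z)$, we obtain
$$\|X\|^2=\|\gamma_k(z)\|^2+O(\varepsilon).$$

By (8), (2), and $k>\rho$, each probe at a node of scale $G_k$ has bias $O(\sqrt\eta\,k^{-3/2}+k\eta)=O(\sqrt\varepsilon)$. Thus
$$Y=X+\mu+\zeta,\qquad Y'=X+\mu+\zeta',\qquad\|\mu\|\lesssim\sqrt\varepsilon.$$
Condition on the chart, $\bar a$, and $\Phi$. Then $\mu$ is fixed, and $\zeta,\zeta'$ are independent centered Gaussian vectors whose coordinates are independent with variance $O(\eta/m)$. Gaussian tail bounds give $\|\zeta\|,\|\zeta'\|\lesssim\sqrt\eta$ and
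$$|\langle Y-X,Y'-X\rangle|\lesssim\varepsilon+\eta\sqrt{(\log n)/m}\lesssim\varepsilon.$$
Expanding this inner product yields
$$\|X\|^2=\langle Y+Y',X\rangle-\langle Y,Y'\rangle+O(\varepsilon).$$

The first term on the right is $\langle g(\hat v(z)),w\rangle$, where $w=\bar a^{-1/2}\Phi^*(Y+Y')$ is the direction that Gain probes. This vector lies in band $k$, and
$$\|w\|^2\lesssim(1+k/\rho^2)\eta=(\rho+k/\rho)\varepsilon\lesssim k\varepsilon.$$
By (8), that probe has bias $O\big(\sqrt\varepsilon(\sqrt\eta\,k^{-3/2}+k\eta)\big)=O(\varepsilon)$. This proves the accuracy claim.

*Step 5: Regret.* If $A$ is near-optimal, every probing voyage costs $\tilde O(\eta)$.

A node of scale $G_k$ uses $O(mk/\eta^2)$ voyages. Together these nodes cost $\tilde O(\rho k/(G_k\varepsilon))$, which is $\tilde O(R)$ by (3).

A node of scale $G_k'$ uses $\tilde O(1+\|w\|^2/(\eta\varepsilon^2))$ voyages. Together these nodes cost
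$$\tilde O\Big(\frac{\rho+k/\rho}{G_k'\,\varepsilon}\Big).$$
We have $1/G_k'\lesssim\varepsilon^{-1/\beta}\asymp N^2$ and $k/(\rho G_k')\lesssim k/G_k\lesssim N^2$. So this is also $\tilde O(R)$. There are $O(\ell)$ bands. ∎

### F. Proof of Theorem 1

The analysis uses polynomially many concentration events. With large constants in the repetition counts, all of them hold with probability at least $1-1/n$. Their failure contributes $O(1)$ to the regret, so assume they hold.

In each epoch, $|\hat\Delta-\Delta|\lesssim\ell^2\varepsilon$. For $d=1$ this is Lemma 4. For $d\ge2$ it follows from (5) and Lemma 3, since $\eta=\varepsilon$. By Lemma 1(c), interpolation gives $|\hat W-W|\le C_0\ell^2\varepsilon$ on $A$.

The best plan of the initial net is therefore never eliminated. Every survivor satisfies
$$W-J^*\le4C_0\ell^2\varepsilon+O(1/n),$$
so $A$ is near-optimal in the next epoch. It is near-optimal in the first epoch because $\varepsilon_0$ is a constant.

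Chart and Gain cost $\tilde O(R)$. The value measurements cost $\tilde O(\varepsilon^{-d/\beta}\varepsilon^{-2}\eta)=\tilde O(R)$. These budgets grow geometrically, so the last epoch dominates.

In the final call of Tune, $\|v^\circ-v_z\|\lesssim N^{-\beta}\asymp\sqrt\varepsilon$. By Lemma 2, the call costs $\tilde O(N^2/\varepsilon+\eta/\varepsilon^2)=\tilde O(R)$, and its output has excess cost $O(\ell^2\varepsilon)$. With $\varepsilon\asymp n^{-1/(1+\kappa)}$, the total regret is $\tilde O(\varepsilon^{-\kappa}+n\varepsilon)=\tilde O(n^\alpha)$. Stopping early at voyage $n$ can only reduce it. ∎

### G. Proof of Theorem 2

We use Pinsker's inequality and the Gaussian chain rule. By the latter, the divergence between two environments is half the expected sum of the squared differences of the means observed.

*Step 1: The lens.* Put $P=(2t-1,2x)$ and
$$S_0=\arcsin\frac{2P_1}{1+|P|^2},\qquad f_0=|\nabla S_0|=\frac4{1+|P|^2}.$$
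The function $S_0$ is smooth away from the ports and increases by $\pi$ between them. Its gradient lines, called *rays*, are circular arcs joining the ports. On the *strip* $\{1/3\le t\le2/3,\ |x|\le1\}$ we have $\partial_tS_0\ge c$.

We will make small changes to $\nabla S_0$ inside the strip, bounded in $C^\beta$. For a resulting function $S$, put $f=|\nabla S|$ and $\nu=\nabla S/f$. A route with unit tangent $\tau$ satisfies
$$\int f\,ds-\big(S(1,0)-S(0,0)\big)=\tfrac12\int f\,|\tau-\nu|^2\,ds.\tag{13}$$
Thus the rays of $S$ near the axis are optimal, and their slopes are at most $1/2$. In the strip, rays solve an equation $y'=m_S(t,y)$ with $m_S$ uniformly Lipschitz. Vertical distances between rays therefore change there by at most constant factors.

Steps 2–5 treat $d=1$.

*Step 2: Hidden bends.* Let $H$ be small and put $\eta=H^{2\beta}$. Place a grid of $\asymp H^{-2}$ squares of side $H$ in the part of the strip within a small constant distance of the axis. Take a smooth $\varphi$ supported inside the centered unit square, with $\varphi(t,x)=x$ on the concentric square of side $1/2$. The corresponding part of a grid square is its *core*.

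For signs $\sigma=(\sigma_Q)$, and with $p_Q$ the center of square $Q$, define
$$S_\sigma(p)=S_0(p)+H^{\beta+1}\sum_Q\sigma_Q\,\varphi\big((p-p_Q)/H\big),\qquad f_\sigma=|\nabla S_\sigma|.$$
These fields are uniformly bounded in $C^\beta$ and bounded below. They satisfy both assumptions for $\Lambda\ge\Lambda_0$, and all have optimal cost $\pi$.

Let $D_\sigma$ be the regret of a route. Let $r_Q^\pm$ be the part of the right side of (13) inside $Q$ when $\sigma_Q=\pm1$. Then $\sum_Qr_Q^{\sigma_Q}\le D_\sigma$, and the two mean observations obtained by varying $\sigma_Q$ differ by exactly $r_Q^+-r_Q^-$.

Changing the sign changes $\sqrt f(\tau-\nu)$ by $O(\sqrt\eta)$ pointwise. By the heading limit, a route has length $O(H)$ inside $Q$. The triangle inequality in $L^2(ds)$ gives $\big|\sqrt{r_Q^+}-\sqrt{r_Q^-}\big|\lesssim\sqrt{\eta H}$, and hence
$$(r_Q^+-r_Q^-)^2\lesssim\eta H\,(r_Q^++r_Q^-).\tag{14}$$

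The *lane* of $Q$ is the part of the strip within vertical distance $c_1H$ of the ray of $S_0$ through $p_Q$. Let $\theta_Q$ be the measure of the set of $t$ at which a route is in this lane. A point belongs to $O(1)$ lanes from each column of squares, so $\sum_Q\theta_Q\lesssim1/H$. We claim that, for small $c_1$,
$$\theta_Q\lesssim\frac{\theta_QD_\sigma}{\eta}+\frac{r_Q^++r_Q^-}{\eta H}.\tag{15}$$

This is clear if $D_\sigma\ge\eta$ or $\theta_Q=0$. Otherwise, (13) gives
$$\int_{1/3}^{2/3}|y'-m_{S_0}(t,y)|\,dt\lesssim\sqrt\eta=o(H).$$
The route meets the lane, so by Gronwall's inequality it passes within vertical distance $H/8$ of $p_Q$. It therefore has length at least $H/4$ in the core. There the two directions $\nu_\pm$ differ by at least $c\sqrt\eta$. Thus $r_Q^++r_Q^-\gtrsim\eta H$, which proves (15).

*Step 3: Some lane is rarely used.* Suppose the planner's regret is at most $R_0=c_3/(\eta H^3)$ for every $\sigma$. Average over uniform $\sigma$ and $Q$. We obtain a square $Q$, and signs for all other squares, such that the two remaining environments $\pm$ satisfy
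$$\mathbb E_+\sum r_Q^++\mathbb E_-\sum r_Q^-\lesssim R_0H^2,\qquad\mathbb E_+\sum\theta_QD_+\lesssim R_0H.\tag{16}$$
Here the sums run over voyages.

Put $U=c_2/(\eta H)$. Stop the experiment when the planner chooses a route that takes $\sum(r_Q^++r_Q^-)$ above $U$, before its feedback is revealed. By (14), the two stopped experiments have divergence $O(c_2)$. For small $c_2$, their total variation distance is at most $1/10$.

If the experiment stops, either $\sum r_Q^+$ or $\sum r_Q^-$ has reached $U/2$ by then. Apply Markov's inequality to the first event under $\mathbb P_+$ and to the second under $\mathbb P_-$. By (16),
$$\mathbb P_+(\text{stop})\le\tfrac1{10}+CR_0H^2/U\le\tfrac14$$
for small $c_3$. Combining this with (15), and with Markov's inequality for the second bound in (16), gives
$$\mathbb P_+\Big(\sum\theta_Q\le V\Big)\ge\tfrac12,\qquad V=\frac{C}{\eta^2H^2}.\tag{17}$$

*Step 4: A cheaper tube in that lane.* Let $h=\varepsilon^{1/\beta}=o(H)$. Take a smooth nondecreasing $\chi(t)$ that rises from 0 to 1 strictly inside $(1/3,2/3)$. Set
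$$\tilde S=S_+-\varepsilon\chi,\qquad\tilde f=|\nabla\tilde S|.$$
Then
$$f_+-\tilde f=\varepsilon\,\frac{\chi'(2\partial_tS_+-\varepsilon\chi')}{f_++\tilde f}$$
is nonnegative and has $C^\beta$ norm $O(\varepsilon)$.

The rays of $\tilde S$ deviate from those of $S_0$ by $O(\sqrt\eta+\varepsilon)=o(H)$. We can therefore choose $m\gtrsim H/h$ rays $y_j$ of $\tilde S$ whose vertical $h$-neighborhoods in the strip are disjoint and lie in the lane. Take a smooth $\psi$ supported in the open unit ball, with $0\le\psi\le1$ and $\psi(0)=1$. Define
$$f_j=f_+-\psi\big((x-y_j(t))/h\big)(f_+-\tilde f).$$

Since $\varepsilon=h^\beta$ and the $y_j$ are bounded in $C^\beta$, the $f_j$ are uniformly bounded in $C^\beta$. Moreover, $f_j\ge\tilde f$, with equality along $y_j$. By (13) for $\tilde S$, the route $y_j$ is optimal for $f_j$ and costs $\pi-\varepsilon$. Both assumptions therefore hold.

Let $\theta^j$ be the measure of the set of $t$ that a route spends in tube $j$. Then
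$$0\le J_+-J_j\le C\varepsilon\theta^j,\qquad\sum_j\theta^j\le\theta_Q\le1.\tag{18}$$
Since $J_+\ge\pi$, the regret of that route under $f_j$ is at least $\varepsilon(1-C\theta^j)$.

*Step 5: Conclusion for $d=1$.* Stop before the feedback of the first route that takes $\sum\theta_Q$ above $V$. By (18), the divergences of the stopped experiment under $f_+$ from those under $f_j$ sum to $O(\varepsilon^2V)$. For some $j$, the divergence is therefore
$$O(\varepsilon^2V/m)=O\big(\varepsilon^{2+1/\beta}/H^{4\beta+3}\big).$$

Choose $\varepsilon=n^{-1/(1+\kappa)}$ and $H^{4\beta+3}=C_1\varepsilon^{2+1/\beta}$, with $C_1$ large. Then $h=o(H)$, and (17) with Pinsker's inequality gives $\mathbb P_j(\sum\theta_Q\le V)\ge2/5$. Also
$$R_0\asymp H^{-(2\beta+3)}\asymp\varepsilon^{-\kappa}=n\varepsilon=n^\alpha,\qquad V\asymp nH\varepsilon/\eta=o(n).$$
The regret under $f_j$ is at least $\frac25\varepsilon(n-CV)\gtrsim n^\alpha$. If the supposition of Step 3 fails, some $f_\sigma$ already gives regret above $R_0\asymp n^\alpha$.

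*Step 6: The case $d\ge2$.* Apply the construction of Step 4 to $S_0$ in place of $S_+$, with $m\gtrsim h^{-d}$ disjoint tubes near the axis. Under $f_0$, some tube has $\mathbb E_0\sum\theta^j\le n/m$. The divergence of $\mathbb P_0$ from $\mathbb P_j$ is then $O(\varepsilon^2n/m)$, which is small for $\varepsilon=cn^{-\beta/(2\beta+d)}$.

By Markov's and Pinsker's inequalities, $\mathbb P_j(\sum\theta^j\le4n/m)\ge1/2$. The regret under $f_j$ is at least $\frac12\varepsilon n(1-C/m)\gtrsim n^\alpha$. ∎
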